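# THE PRICE OF KNOWING THE NOISE: AN EXACT REGRET LAW FOR UNINFORMATIVE ADVICE IN CALIBO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CaliBO lets an advisor shift the mean of a Gaussian process (GP) within a budget, computed by subtracting a noise estimate from past squared residuals. Its guarantee for uninformative advice contains a term of order $T^{3/4}$. We show that this term is real and find its constant. Take a known Matérn-5/2 prior in dimension $d\le8$, and subtract the true noise variance $\sigma^2$. A bounded advisor with no private information then forces regret $R_T$ against the candidate pools such that $R_T/T^{3/4}$ converges to an explicit Brownian functional, of mean about $1.30\sigma$. To leading order, no bounded uninformative advisor does more harm, and unbounded ones can do exactly twice as much. Fitting the subtracted variance by marginal likelihood instead gives $\tilde O(\sqrt T)$ regret against every uninformative advisor for $d\le5$. Knowing the variance is thus polynomially worse than estimating it. Finally, with the noise-inclusive acquisition width that CaliBO deploys, expected regret can be $T/(\log T)^{1+o(1)}$ or larger in every dimension, even with the true hyperparameters and no mean correction.

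## 1 INTRODUCTION

Bayesian optimization (BO) increasingly draws on advisors of unknown quality, such as large language models. CaliBO (Anonymous, 2027) controls such an advisor in two ways. It regresses the GP's residuals on the advisor's disagreement with the GP, and it clips the resulting correction at a budget $c_t$.

For an idealized lower-confidence-bound (LCB) rule, its Theorem 3 adds $2\sum_tc_t$ to the usual regret bound. Its Corollary 10 bounds this sum for uninformative advice by three terms, one of which is $\tilde O(T^{3/4})$.

That term looks like slack. Under uninformative advice the fitted coefficient should tend to zero, so the budget should go unused. This raises a question: *can an advisor that knows nothing turn the whole budget into regret?*

It can, because calibration sees only selected points. An advisor that makes a candidate look better is tested when that candidate is evaluated. An advisor that makes every other candidate look worse is not tested at all. The size of the budget then decides the regret, and that size depends on how the noise is handled (Table 1).

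Table 1: Worst-case pool regret over uninformative advisors, for a known Matérn-5/2 prior. The positive random variable $\Lambda$ is defined in Corollary 2.

| Width | Variance subtracted | Advice | Dimension | Regret |
|---|---|---|---|---|
| Latent | True | Bounded | $d\le8$ | $R_T/T^{3/4}\Rightarrow\Lambda$ |
| Latent | True | Unrestricted | $d\le8$ | $R_T/T^{3/4}\Rightarrow2\Lambda$ |
| Latent | Fitted | Unrestricted | $d\le5$ | $\tilde O(\sqrt T)$ |
| Latent | True | Bounded, one-sided clip | $d\le5$ | $\tilde O(\sqrt T)$ |
| Predictive | Any | Proposals only | Any | $T/(\log T)^{\Theta(1)}$ in expectation |

We make three contributions.

- **An exact worst case.** For $d\le8$ and a broad class of noise estimates, we determine the worst-case regret almost surely, up to $o(T^{3/4})$. Under CaliBO's stated assumptions, neither its exponent $3/4$ nor its factor $2$ can be lowered. The factor is $1$ when the advice is at most $\exp(t^b)$ with $b<1/2$, and this threshold on $b$ is sharp.
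- **Two ways to remove the term.** A marginal-likelihood noise estimate cancels the fluctuation that creates it. A one-sided clip makes it unusable by polynomially bounded advice.
- **A lower bound for the deployed width.** CaliBO analyzes the latent standard deviation but runs the predictive one. Its polynomial regret rate does not survive this change.

## 2 Related Work

**Advice and perturbed acquisition.** LLINBO (Chang et al., 2025) and Kim et al. (2025) bound regret from above by accumulated acquisition error. Giroux et al. (2026) give a two-point example in which a fixed, misplaced trust multiplier causes linear regret. Here the influence is learned from data and vanishes over time, the objective is drawn from the prior, and the upper and lower bounds agree in their constant. That forecasts of unchosen actions go untested is familiar from decision markets (Othman & Sandholm, 2010). Our bounded advisor uses that idea.

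**GP regret and noise estimation.** Iwazaki (2025) improved the Bayesian analysis of Srinivas et al. (2010) by localizing information gain near the optimum. Takeno & Iwazaki (2026) and Wang (2026) develop this method, the latter for fitted kernel parameters and known noise. Lemma 7 adapts it to a budget that depends on the information gain. Fourth-root fluctuations of residual-based error estimates are classical (Li, 1989), as is the fact that an estimated nuisance parameter can outperform a known one (Henmi & Eguchi, 2004). In our setting the gain changes the exponent. Chen et al. (2026) prove scale-free logarithmic bounds for scalar self-normalized martingales, and Lemma 6 includes an almost-sure version.

**Variance bonuses.** The predictive width acts like a bonus proportional to the posterior variance. Kolter & Ng (2009) show that bonuses decaying faster than the inverse square root of the visit count can under-explore in finite problems. Reward-biased methods use variance bonuses with a growing coefficient (Hung et al., 2021). Theorem 4 gives a finite-horizon Bayesian lower bound on a continuous domain, explicit in that coefficient.

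## 3 Method

### 3.1 Problem Setting

We minimize $f\sim\mathcal{GP}(0,k)$ on $\mathcal X=[0,1]^d$, where $k$ is the unit-variance Matérn-5/2 kernel with a known isotropic lengthscale. Observations are $y_t=f(x_t)+\varepsilon_t$, with independent $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Let $\mu_t$ and $s_t$ be the exact posterior mean and standard deviation after $t$ observations.

After $n_0=d+1$ warm-start points, round $t$ has a pool $\mathcal C_t$ of $5d$ advisor proposals and $5d+\lceil0.1t^2\rceil$ uniform points. The advisor also reports its disagreement $\Delta_t(\cdot)$ with $\mu_{t-1}$. An advisor is **null** if its outputs depend only on the observed history and on independent randomness. This implies CaliBO's zero-usefulness assumption.

We study the pool regret, which is at most the regret against the whole domain:
$$R_T=\sum_{n_0<t\le T}\Big(f(x_t)-\min_{\mathcal C_t}f\Big).$$
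The notation $\tilde O$ hides powers of logarithms. Constants may depend on $d$, $k$ and $\sigma$, and in almost-sure statements they may be random.

### 3.2 The Calibrated Rule

Put $r_t=y_t-\mu_{t-1}(x_t)$ and $a_t=\Delta_t(x_t)$, and define
$$S_t=\sum_{n_0<i\le t}a_i^2,\qquad M_t=\sum_{n_0<i\le t}a_ir_i.$$
Round $t$ has $m=t-1-n_0$ records and uses
$$\hat\theta_t=\frac m{m+4}\,\frac{M_{t-1}}{S_{t-1}},\qquad V_t=\frac1m\sum_{n_0<i<t}(r_i-\hat\theta_ta_i)^2,\qquad c_t=2\sqrt{(V_t-\hat\sigma_t^2)_+}.$$
Both $\hat\theta_t$ and $c_t$ are zero while $m<5$, and $\hat\theta_t=0$ if $S_{t-1}\le10^{-12}$. The **deflator** $\hat\sigma_t^2$ is a function of the first $t-1$ observations.

Let $\beta_t=2\log(|\mathcal C_t|\pi^2t^2/(6\delta))$ for a fixed $\delta\in(0,1)$. The rule that CaliBO analyzes is
$$x_t\in\arg\min_{\mathcal C_t}(A_t+q_t),\qquad A_t=\mu_{t-1}-\sqrt{\beta_t}\,s_{t-1},\qquad q_t=\operatorname{clip}(\hat\theta_t\Delta_t,[-c_t,c_t]).\tag{1}$$
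Write $w_t(x)=2\sqrt{\beta_t}\,s_{t-1}(x)$ and $w_t=w_t(x_t)$.

### 3.3 Two Null Advisors

Both advisors report $\Delta\equiv1$ in round $n_0+1$. In later rounds, let $\eta_t=t^{-1/32}$. Let $x_t^-$ be a minimizer of $A_t$ on $\mathcal X$, with ties broken toward the smallest $w_t(\cdot)$.

If $w_t(x_t^-)>\eta_tc_t$, the round is **passive**: the advisor proposes $x_t^-$ and reports $\Delta_t\equiv0$. These rounds keep the minimum of $A_t$ close to a true objective value.

Otherwise the round is **active**, so $c_t>0$ and almost surely $\hat\theta_t\ne0$. The advisor proposes $x_t^-$ and a target $x_t^+$, and gives the target an advantage $\ell_t$ over every other point.

- **Veto advisor.** Report $0$ at the target and $\operatorname{sign}\hat\theta_t$ elsewhere. Then $\ell_t=\min(c_t,|\hat\theta_t|)$.
- **Escalating advisor.** Report $-g_t$ at the target and $g_t$ elsewhere, where $g_t=\operatorname{sign}(\hat\theta_t)\min(c_t/|\hat\theta_t|,\sqrt{S_{t-1}})$. Then $\ell_t=2\min(c_t,|\hat\theta_t|\sqrt{S_{t-1}})$.

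The target is a point satisfying
$$A_t(x_t^+)=A_t(x_t^-)+(1-\eta_t)\ell_t.\tag{2}$$
If there is none, continuity puts all of $A_t$ below this level, and the target is a maximizer of $\mu_{t-1}+\sqrt{\beta_t}s_{t-1}$. In both cases rule (1) selects the target.

## 4 Theory

All proofs are in Appendix A.

**What a null advisor can cost.** Call the deflator **regular** if $\hat\sigma_t^2\ge\sigma^2-\tilde O(t^{-1/2})$ almost surely. Replacing the residuals in the budget by the observation noise gives
$$c_t^\circ=2\Big(\frac1m\sum_{n_0<i<t}\varepsilon_i^2-\hat\sigma_t^2\Big)_+^{1/2}\mathbf 1\{m\ge5\},\qquad B_T=\sum_{n_0<t\le T}c_t^\circ.$$

**Theorem 1 (Exact worst case).** *Run rule (1) with $d\le8$ and a regular deflator. Each of the following holds almost surely.*

1. *Every null advisor has $\sum_{t\le T}c_t=B_T+\tilde O(T^{11/16})$ and $R_T\le2B_T+\tilde O(T^{11/16})$.*
2. *Every null advisor with $\sup_x|\Delta_t(x)|=O(\exp(t^b))$ for some $b<1/2$ has $R_T\le B_T+o(T^{3/4})$.*
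3. *The veto advisor has $|\Delta_t|\le1$ and $R_T=B_T+o(T^{3/4})$.*
4. *The escalating advisor has $|\Delta_t|\le\exp(\tilde O(\sqrt t))$ and $R_T=2B_T+o(T^{3/4})$.*

When $\hat\sigma_t^2=\sigma^2$, the sum $B_T$ depends only on the noise. Our two advisors are then worst in their classes along almost every realization.

**Corollary 2 (Limit law).** *Let $d\le8$ and $\hat\sigma_t^2=\sigma^2$. For a standard Brownian motion $W$, put*
$$\Lambda=2^{5/4}\sigma\int_0^1\sqrt{W(u)_+/u}\;du.$$
*Then $R_T/T^{3/4}$ converges in distribution to $\Lambda$ for the veto advisor and to $2\Lambda$ for the escalating advisor. Almost surely $\Lambda>0$, and $\mathbb E\Lambda\approx1.30\sigma$.*

The true variance satisfies CaliBO's Assumption 5 with zero slack. Under the hypotheses of its Corollary 10, therefore, no regret bound of order $o(T^{3/4})$ holds with any fixed positive probability. The veto advisor achieves this while agreeing with the GP at every recorded point but one.

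**What removes the cost.**

**Theorem 3 (Fitted noise and one-sided clipping).** *Let $d\ge1$ and let the advisor be null. Suppose that either of the following holds.*

- *(a) The deflator maximizes the GP marginal likelihood over noise variances in $[\lambda_0,\infty)$, with the kernel and a floor $\lambda_0>0$ fixed.*
- *(b) The deflator is regular, $\sup_x|\Delta_t(x)|\le t^{O(1)}$, and the clip in (1) is to $[-c_t,0]$.*

*Then almost surely $R_T=\tilde O(\sqrt T+T^{1-5/(2d)})$. In case (a), also $\sum_{t\le T}c_t=\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain.*

Case (a) is CaliBO's own choice of deflator, with the kernel held fixed. Up to logarithms, it removes both the $T^{3/4}$ term and the noise-slack term from Corollary 10. The fitted variance follows the realized noise, so the fluctuation in $V_t$ cancels. Corollary 2 shows that an assumption on the estimate's accuracy alone cannot give this improvement.

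**What the deployed width costs.** With no mean correction and the true hyperparameters, CaliBO's deployed acquisition is
$$x_t\in\arg\min_{x\in\mathcal C_t}\ \mu_{t-1}(x)-\sqrt{\beta_t}\sqrt{s_{t-1}^2(x)+\sigma^2}.\tag{3}$$
Let $e_0=(0,\dots,0)$, $e_1=(1,0,\dots,0)$ and $x^\circ=(\frac12,1,\dots,1)$.

**Theorem 4 (Predictive width).** *Run rule (3) in any dimension with a null advisor.*

1. *Suppose that $x_1=x^\circ$ and every pool contains $e_0$ and $e_1$. For any schedule with $0\le\beta_t\le\beta$ for $t\le T$, where $\beta\ge3$,*
$$\mathbb ER_T\ge\frac{c\,(T-n_0)}{\beta(\log\beta)^C}.$$
*Here $c,C>0$ depend only on $d,k,\sigma$. The bound also holds when $\mathcal C_t=\mathcal X$.*
2. *With the schedule of Section 3.2, $\mathbb ER_T=O(T\log\log T/\sqrt{\log T})$.*

For CaliBO's schedule, the lower bound is $T/(\log T)^{1+o(1)}$. The advisor needs only to propose three fixed points.

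## 5 Discussion and Limitations

**Why the direction of advice matters.** Lowering the score of a selected point produces a record, and Lemma 8 shows that such records limit further influence. An advisor can delay this only by increasing its scale very quickly. Raising the scores of unselected points produces no record, so only the budget limits it.

**Limitations.** The posterior uses the true kernel and noise variance throughout, as in CaliBO's analysis. We do not treat refitted posteriors. The results concern large $T$ and do not predict performance at 25 evaluations, and the advisors of Section 3.3 are adversarial. We do not show that one-sided clipping keeps the benefit of good advice. Theorem 4 concerns expected regret, so it does not exclude a better bound at a fixed confidence level. It also leaves the power of $\log T$ undetermined between $1/2$ and $1$.

## 6 Conclusion

In the setting of Corollary 2, CaliBO's $T^{3/4}$ term and its factor $2$ are both attained by advice that carries no information. The term disappears when the subtracted variance is fitted by marginal likelihood. Adding the noise variance to the acquisition width is more costly, and can make expected regret linear up to logarithms.

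## A Theoretical Analysis

### A.1 Standard Facts

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. Its norm is equivalent to the Sobolev norm of order $(d+5)/2$. The feature map $\phi(x)=k(\cdot,x)$ is $L$-Lipschitz for some $L$. So $f(x)-f(x')$ has posterior standard deviation at most $L|x-x'|$, and every $s_t$ is $L$-Lipschitz.

Put $\Gamma_t=1+\sum_{i\le t}s_{i-1}^2(x_i)$. Then $\Gamma_t=O(1+\gamma_t)$ (Srinivas et al., 2010), and by Cauchy–Schwarz $\sum_{t\le T}w_t=\tilde O(\sqrt{T\Gamma_T})$.

**(F1)** Under a null advisor, $z_t=r_t/\sqrt{s_{t-1}^2(x_t)+\sigma^2}$ is standard normal given the history and $x_t$. Hence $z_t^2=O(\log t)$ almost surely. Likewise, by a union bound and Borel–Cantelli, $|f-\mu_{t-1}|\le\sqrt{\beta_t}s_{t-1}$ on $\mathcal C_t$ for all large $t$.

**(F2)** A locally square-integrable martingale $X$ with predictable quadratic variation $\langle X\rangle$ satisfies $X_t=O(1)+o(\langle X\rangle_t)$ almost surely (Williams, 1991, Chapter 12).

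**(F3)** The Lipschitz constant of $f$ has finite mean (Iwazaki, 2025, Lemma 1). The uniform pool almost surely has covering radius $\tilde O(t^{-2/d})$ (Anonymous, 2027, Lemma 12).

**(F4)** Almost surely there are $x^\star\in\mathcal X$ and $\kappa>0$ such that $f(x)-\min f\ge\kappa|x-x^\star|^2$ on $\mathcal X$.

Fact (F4) is known (Iwazaki, 2025, Lemma 2), and we include a short proof. The function $F(v)=\min_x(f(x)+v\cdot x)$ is concave and Lipschitz. By Alexandrov's theorem, almost every $v$ admits $x^\star$ and $C$ with $F(v+h)\ge F(v)+h\cdot x^\star-C|h|^2$ for all $h$. Taking $h=(x^\star-x)/(2C)$ gives $f(x)+v\cdot x-F(v)\ge|x-x^\star|^2/(4C)$. By Fubini, some fixed $v$ has this property almost surely. Linear functions on $\mathcal X$ extend to elements of $\mathcal H$, so the Cameron–Martin theorem transfers the property to $v=0$.

**Lemma 5 (Variance in a small set).** *There is $C_0$ such that any $n$ rounds whose points lie in a set of diameter at most $\rho$ satisfy*
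$$\sum s_{t-1}^2(x_t)\le C_0\big(\log(2+n)+n\rho^5\big).$$
*Consequently $\Gamma_T=\tilde O(T^{d/(d+5)})$. Also, for $v\in(0,1]$, at most $O(v^{-1-d/5}\log T)$ rounds $t\le T$ have $s_{t-1}^2(x_t)\ge v$.*

*Proof.* The spectral density of $k$ is $O(|\omega|^{-d-5})$. So the second-order Taylor remainder of $\phi$ over a displacement at most $\rho$ has squared norm at most
$$C\int\min(|\omega|^4\rho^4,|\omega|^6\rho^6)\,|\omega|^{-d-5}\,d\omega=O(\rho^5).$$
Project the features onto the span of the Taylor coefficients at one of the points. The Gram matrix splits into positive semidefinite parts $K=K_1+K_2$, with $\operatorname{rank}K_1\le\binom{d+2}2$, $\operatorname{tr}K_1\le n$ and $\operatorname{tr}K_2=O(n\rho^5)$. Therefore
$$\log\det(I+K/\sigma^2)\le\tbinom{d+2}2\log(1+n/\sigma^2)+\operatorname{tr}K_2/\sigma^2.$$
Discarding the other rounds only increases the variances. Their sum is then at most a constant times this log-determinant (Srinivas et al., 2010, Lemmas 5.3–5.4).

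For the consequences, partition $\mathcal X$ into $O(\rho^{-d})$ sets of diameter at most $\rho$. Take $\rho=T^{-1/(d+5)}$ for the first and $C_0\rho^5=v/2$ for the second. □

### A.2 What the Budget Measures

In Sections A.2–A.5 the advisor is null, and bounds on random quantities hold almost surely.

**Lemma 6 (Budget asymptotics).** *For any deflator, $M_t^2=O(S_t\log t)$ and $|c_t-c_t^\circ|=\tilde O(\sqrt{\Gamma_t/t})$.*

*Proof.* The value $S_i$ is known before $y_i$ is observed. For each $j$ with $S_j>0$, consider the martingale
$$\sum_{i=j}^ta_ir_i\mathbf 1\{S_i\le2S_j\},\qquad t\ge j.$$
Its increments are conditionally Gaussian, with total variance at most $2(1+\sigma^2)S_j$. By the exponential maximal inequality, its absolute value ever exceeds $\sqrt{8(1+\sigma^2)S_j\log j}$ with probability at most $2/j^2$. By Borel–Cantelli, its supremum is $O(\sqrt{S_j\log j})$ simultaneously for all such $j$.

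Start a block when $S$ first becomes positive. Start a new block whenever $S$ exceeds twice its value at the start of the current one. Summing over blocks gives a geometric series, so $|M_t|=O(\sqrt{S_t\log t})$.

Next, with $h=m/(m+4)$,
$$mV_t=\sum_{n_0<i<t}r_i^2-(2h-h^2)\frac{M_{t-1}^2}{S_{t-1}},\tag{4}$$
where the last term is absent if $\hat\theta_t=0$. That term is $O(\log t)$.

Write $r_i=\varepsilon_i+b_i$, with $b_i=f(x_i)-\mu_{i-1}(x_i)$. By (F1), $\sum_{i<t}b_i^2=\tilde O(\Gamma_t)$. By (F2), in the filtration that also contains $f$, $\sum_{i<t}b_i\varepsilon_i=\tilde O(\Gamma_t)$. Thus $mV_t=\sum_{n_0<i<t}\varepsilon_i^2+\tilde O(\Gamma_t)$. The claim follows from $|\sqrt{x_+}-\sqrt{y_+}|\le\sqrt{|x-y|}$. □

### A.3 Upper Bounds

Let $x_t^\star$ minimize $f$ on $\mathcal C_t$, and put $\xi_t=(q_t(x_t^\star)-q_t(x_t))_+$. By (F1) and the selection rule, for all large $t$,
$$f(x_t)-f(x_t^\star)\le A_t(x_t)+w_t-A_t(x_t^\star)\le w_t+\xi_t.\tag{5}$$

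**Lemma 7 (Localization).** *Suppose that $\xi_t\le\chi_t+\tilde O(\sqrt{\Gamma_t/t})$ for some $\chi_t\ge0$. Then*
$$\Gamma_T=\tilde O\big(1+T^{1-5/d}\big)+O\Big(\sum_{t\le T}\chi_t^{5/2}\Big).$$

*Proof.* Apply Lemma 5 to the ball of radius $1/T$ about $x^\star$ and to the $O(\log T)$ dyadic shells outside it. This gives
$$\Gamma_T\le C\log^2T+C\sum_{t\le T}|x_t-x^\star|^5.$$
By (F3), (F4) and (5), for large $t$,
$$C|x_t-x^\star|^5\le C'w_t^{5/2}+O(\chi_t^{5/2})+\tilde O(t^{-5/d})+\tilde O\big((\Gamma_t/t)^{5/4}\big).$$

The first term is at most $s_{t-1}^2(x_t)/4$ unless $s_{t-1}(x_t)\ge c\beta_T^{-5/2}$. By Lemma 5 there are $\tilde O(1)$ such exceptional rounds, and each contributes $O(1)$ to the sum of fifth powers.

The last term equals $\Gamma_t\cdot\tilde O(\Gamma_t^{1/4}t^{-5/4})$, and the second factor is summable by Lemma 5. Its sum is therefore at most $O(1)+\Gamma_T/4$. Moving both copies of $\Gamma_T/4$ to the left proves the claim. □

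**Lemma 8 (Corrections at selected points).** *With a regular deflator and either clip,*
$$\sum_{t\le T}q_t(x_t)^2=O\big(\log T\,\log(2+S_T)\big).$$

*Proof.* The law of the iterated logarithm gives $c_t^\circ=\tilde O(t^{-1/4})$, so $c_t\to0$ by Lemmas 5 and 6. If $q_t(x_t)\ne0$, then $S_{t-1}>10^{-12}$, and Lemma 6 gives
$$q_t(x_t)^2\le\min(c_t^2,\hat\theta_t^2a_t^2)=O(\log t)\min\Big(1,\frac{a_t^2}{S_{t-1}}\Big)=O(\log t)\log\frac{S_t}{S_{t-1}}.$$
The last logarithms telescope. □

*Proof of Theorem 1, parts 1 and 2.* Since $\xi_t\le2c_t$, Lemma 7 applies with $\chi_t=2c_t^\circ=\tilde O(t^{-1/4})$. For $d\le8$ it gives $\Gamma_T=\tilde O(T^{3/8})$. Consequently
$$c_t=\tilde O(t^{-1/4}),\qquad\sum_{t\le T}\big(w_t+|c_t-c_t^\circ|\big)=\tilde O(T^{11/16}).\tag{6}$$
Summing (5) proves part 1.

For part 2 we may assume $b\ge0$, and we use $\xi_t\le c_t+|q_t(x_t)|$. Lemma 8 and Cauchy–Schwarz give $\sum_{t\le T}|q_t(x_t)|=\tilde O(T^{(1+b)/2})=o(T^{3/4})$. □

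### A.4 Matching Lower Bounds

*Proof of Theorem 1, parts 3 and 4.* Consider either advisor and a large active round. If (2) holds, (F1) gives
$$f(x_t^+)\ge A_t(x_t^+)\ge f(x_t^-)-w_t(x_t^-)+(1-\eta_t)\ell_t\ge f(x_t^-)+\ell_t-3\eta_tc_t.$$
Otherwise the target maximizes the upper confidence bound, so $f(x_t^+)\ge\max_{\mathcal C_t}f-w_t$. The range of $f$ on the pool tends to its range on $\mathcal X$, which is positive, while $\ell_t\to0$. In both cases the round has pool regret at least $\ell_t-3\eta_tc_t-w_t$.

In a passive round $x_t$ minimizes $A_t$ on $\mathcal X$, so $c_t<w_t/\eta_t$. By (6),
$$\sum_{\text{passive }t\le T}c_t=\tilde O(T^{23/32}),\qquad R_T\ge\sum_{\text{active }t\le T}\ell_t-\tilde O(T^{23/32}).\tag{7}$$

*The veto advisor.* Every record after the first has $a_t=0$. So $|\hat\theta_t|\ge\frac59|r_{n_0+1}|>0$ once $m\ge5$. Since $c_t\to0$, all large active rounds have $\ell_t=c_t$. Now (6), (7) and part 2 prove part 3.

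*The escalating advisor.* For $t>n_0+1$ put $u_t=a_t/\sqrt{S_{t-1}}$, and let $Z_t=M_t/\sqrt{S_t}$. By construction $|u_t|\le1$ and $|u_tZ_{t-1}|\le2c_t$. Squaring $Z_t=(Z_{t-1}+u_tr_t)/\sqrt{1+u_t^2}$ gives
$$\frac{u_t^2r_t^2}{1+u_t^2}=Z_t^2-Z_{t-1}^2+\frac{(u_tZ_{t-1})^2-2u_tZ_{t-1}r_t}{1+u_t^2}.$$
Sum over $t\le T$. We have $Z_T^2=O(\log T)$ by Lemma 6, and $\sum c_t^2=\tilde O(\sqrt T)$ by (6). The terms linear in $r_t$ form a martingale with quadratic variation $O(\sum c_t^2)$. By (F2), the whole sum is $\tilde O(\sqrt T)$.

Since $r_t^2\ge\sigma^2z_t^2$, it follows that $\sum u_t^2z_t^2=\tilde O(\sqrt T)$. Applying (F2) to $\sum u_t^2(z_t^2-1)$, with $u_t^4\le u_t^2$, yields
$$\sum_{t\le T}u_t^2=\tilde O(\sqrt T).$$

This has two consequences. First, $\log S_T\le\sum u_t^2$, which gives the stated bound on $|\Delta_t|\le\sqrt{S_{t-1}}$. Second, an active round with $\ell_t<2c_t$ has $|u_t|=1$, so there are only $\tilde O(\sqrt T)$ such rounds. Now (6), (7) and part 1 prove part 4. □

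*Proof of Corollary 2.* By Donsker's theorem, the process $T^{-1/2}\sum_{n_0<i\le uT}(\varepsilon_i^2-\sigma^2)$ converges to $\sqrt2\sigma^2W(u)$. For fixed $\epsilon>0$, continuous mapping gives
$$T^{-3/4}\sum_{\epsilon T<t\le T}c_t^\circ\ \Rightarrow\ 2^{5/4}\sigma\int_\epsilon^1\sqrt{W(u)_+/u}\;du.$$
Since $\mathbb Ec_t^\circ=O(t^{-1/4})$, the omitted parts on both sides have mean $O(\epsilon^{3/4})$. Hence $B_T/T^{3/4}\Rightarrow\Lambda$, and Theorem 1 applies.

Brownian motion almost surely takes positive values on $(0,1)$, so $\Lambda>0$. Finally, $\mathbb E\Lambda=2^{5/4}\sigma\cdot\frac43\,\mathbb E\sqrt{W(1)_+}\approx1.30\sigma$. □

### A.5 Fitted Noise and One-Sided Clipping

*Proof of Theorem 3(a).* Let $K$ be the Gram matrix of the first $t$ points, with eigenvalues $\kappa_i$. Let $\tilde y_i$ be the coordinates of the observation vector $y$ in its eigenbasis.

*Step 1 (the likelihood equation).* The fit $\lambda=\hat\sigma_{t+1}^2$ minimizes $y^\top(K+\lambda I)^{-1}y+\log\det(K+\lambda I)$ on $[\lambda_0,\infty)$. The right derivative at the minimizer is nonnegative, so
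$$t\lambda\ge\lambda^2\operatorname{tr}(K+\lambda I)^{-1}\ge\sum_i\tilde y_i^2\frac{\lambda^2}{(\kappa_i+\lambda)^2}.$$
For every $\kappa\ge0$,
$$\frac{\sigma^2}{\kappa+\sigma^2}-\frac{\lambda^2}{(\kappa+\lambda)^2}\le\min\Big(\frac{2\kappa}{\lambda_0},\frac{\sigma^2}{\kappa+\sigma^2}\Big)\le\frac{C\kappa}{(\kappa+\sigma^2)^2}.$$
Cholesky factorization gives $y^\top(K+\sigma^2I)^{-1}y=\sum_{i\le t}z_i^2$. Also $\|\mu_t\|_{\mathcal H}^2=\sum_i\tilde y_i^2\kappa_i/(\kappa_i+\sigma^2)^2$. Therefore
$$t\lambda\ge\sigma^2\sum_{i\le t}z_i^2-C\|\mu_t\|_{\mathcal H}^2.\tag{8}$$

*Step 2 (the norm of the mean).* Let $0\preceq\Sigma_t\preceq I$ be the posterior covariance operator on $\mathcal H$. Then $\mu_t$ is an $\mathcal H$-valued martingale with increments
$$z_t\,\Sigma_{t-1}\phi(x_t)\big/\sqrt{s_{t-1}^2(x_t)+\sigma^2}.$$
Their conditional second moments are at most $s_{t-1}^2(x_t)/\sigma^2$. Since $\Gamma_t$ is predictable, Doob's inequality gives
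$$\mathbb P\Big(\sup_{t:\,\Gamma_t\le2^j}\|\mu_t\|_{\mathcal H}^2>j^22^j\Big)\le\frac1{\sigma^2j^2}.$$
By Borel–Cantelli, $\|\mu_t\|_{\mathcal H}^2=\tilde O(\Gamma_t)$.

*Step 3 (cancellation).* We have $\sigma^2z_i^2=r_i^2-s_{i-1}^2(x_i)z_i^2$. So (8) and (F1) imply $\lambda\ge t^{-1}\sum_{i\le t}r_i^2-\tilde O(\Gamma_t/t)$. By (4), $V_{t+1}\le t^{-1}\sum_{i\le t}r_i^2+\tilde O(1/t)$.

Hence $c_t=\tilde O(\sqrt{\Gamma_t/t})$, which gives the bound on $\sum c_t$. Lemma 7 with $\chi_t=0$ gives $\Gamma_T=\tilde O(1+T^{1-5/d})$. Summing (5) gives $R_T=\tilde O(\sqrt{T\Gamma_T})$, as claimed. □

*Proof of Theorem 3(b).* Now $q_t\le0$, so $\xi_t\le\chi_t:=|q_t(x_t)|$. Lemma 8 gives $\sum\chi_t^2=\tilde O(1)$. Thus $\sum\chi_t^{5/2}=\tilde O(1)$ and $\sum\chi_t=\tilde O(\sqrt T)$. Apply Lemma 7 and sum (5). □

### A.6 The Predictive Width

*Proof of Theorem 4, part 1.* We condition on an exact tie between the two corners, and show that with constant probability the rule stops comparing them after $O(\beta\log\beta)$ evaluations of one corner. A change of measure converts this into regret. All constants here are deterministic and independent of $T$ and $\beta$.

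*Step 1 (an exact tie).* Let $D=f(e_1)-f(e_0)$. After $t$ observations it has a normal posterior density $p_t$, with mean $\bar D_t$ and variance $1/I_t$. By symmetry $\bar D_1=0$, and $I_1$ is a constant.

Fix $y_1$, and let $\mathbb Q$ be the law of the run conditioned also on $D=0$. By Bayes' formula, the history through round $t$ has density $p_t(0)/p_1(0)$ under $\mathbb Q$ relative to $\mathbb P(\cdot\mid y_1)$.

Under $\mathbb P$, given the past and $x_t$, we have $\bar D_t\sim\mathcal N(\bar D_{t-1},1/I_{t-1}-1/I_t)$. Multiply this density by $p_t(0)/p_{t-1}(0)$ and complete the square. Under $\mathbb Q$, the process $I_t\bar D_t$ then has conditionally $\mathcal N(0,I_t-I_{t-1})$ increments, with $I_t$ known before $y_t$.

Interpolate these increments with independent Brownian bridges, and continue independently after round $T$. This gives a Brownian motion $W$, started from $0$ at time $I_1$, such that $I_t\bar D_t=W(I_t)$. After any stopping round $\tau\le T$, its continuation from time $I_\tau$ is independent of the history.

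*Step 2 (three events).* Set
$$n=\lceil C_1\beta\log\beta\rceil,\qquad\bar I=5n/\sigma^2,\qquad J=\big[n/(2\sigma^2),\,1.1n/\sigma^2\big],$$
where $C_1$ is a large constant fixed below. Let $N_0(t)$ and $N_1(t)$ count the evaluations of $e_0$ and $e_1$. Let $\tau$ be the first round with $\min(N_0,N_1)=n$. Put $\varsigma=1$ if $x_\tau=e_1$, and $\varsigma=-1$ if $x_\tau=e_0$.

Let $E_1$ be the event that $\tau>T$, or $I_\tau\notin J$, or
$$\varsigma W(i)\ge\sqrt n\quad\text{for all }i\in[\tfrac43I_\tau,\bar I].\tag{9}$$
With probability at least $1/2$ we have $\sup_J|W|\le C\sqrt n$. Given any history with $\tau\le T$, $I_\tau\in J$ and $|W(I_\tau)|\le C\sqrt n$, Brownian scaling shows that (9) has probability at least some $c>0$. Hence $\mathbb Q(E_1)\ge c_0:=c/2$, which depends only on $\sigma$.

Let $E_2$ be the event that $|W(i)|\le\zeta\sqrt i$ on $[I_1,\bar I]$, where $\zeta=C_2\sqrt{\log\log n}$. The reflection principle on $O(\log n)$ dyadic intervals gives $\mathbb Q(E_2^c)\le c_0/4$ for large $C_2$.

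Let $\mu_t^0$ be the posterior mean of $f$ under $\mathbb Q$. Let $E_3$ be the event that $\operatorname{Lip}(\mu_t^0-\mu_1)\le C_3$ for all $t$. These Lipschitz constants are bounded by the martingale of conditional expectations of $\operatorname{Lip}(f-\mu_1)$. Its mean is finite and does not depend on $y_1$. Doob's inequality gives $\mathbb Q(E_3^c)\le c_0/4$ for large $C_3$.

Thus $E=E_1\cap E_2\cap E_3$ has $\mathbb Q(E)\ge c_0/2$. Steps 3–5 take place on $E$.

*Step 3 (the corners attract the search).* For $x\in\mathcal X$, let $e$ be the nearer of $e_0$ and $e_1$. In coordinates,
$$|e-x^\circ|^2-|x-x^\circ|^2=x^{(1)}(1-x^{(1)})+\sum_{j\ge2}x^{(j)}(2-x^{(j)})\ge\tfrac12|x-e|.$$
As a function of squared distance, the kernel has derivative at most $-c<0$ on $[0,d]$. Since $\mu_1=y_1k(\cdot,x^\circ)/(1+\sigma^2)$, we get $\mu_1(x)-\mu_1(e)\ge c'y_1|x-e|$ for $y_1>0$.

Gaussian conditioning gives $\mu_t-\mu_t^0=I_t\bar D_t\operatorname{Cov}_t(f(\cdot),D)$. By Cauchy–Schwarz, its Lipschitz constant is at most $L\sqrt{I_t}|\bar D_t|$. So $\operatorname{Lip}(\mu_t-\mu_1)\le C_3+L\zeta$ whenever $I_t\le\bar I$.

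From now on assume $y_1\ge C_4\zeta$, with $C_4$ large. Whenever $I_t\le\bar I$,
$$\mu_t(x)-\mu_t(e)\ge(L/\sigma)|x-e|\quad\text{for all }x.\tag{10}$$
If (3) then selects $x\ne e$ in round $t+1$, comparison with $e$ gives
$$\frac L\sigma|x-e|\le\sqrt\beta\Big(\sqrt{s_t^2(x)+\sigma^2}-\sqrt{s_t^2(e)+\sigma^2}\Big)\le\sqrt\beta\,\frac{s_t(x)}\sigma L|x-e|.$$
Every such selection therefore has $s_t^2(x)\ge1/\beta$.

*Step 4 (information about the tie).* Suppose that $I_i\le\bar I$ for all $1\le i<t$. Take $\rho=c\beta^{-1/5}<1/3$ with $C_0(2\rho)^5\le1/(2\beta)$. Let $N$ count the selections by round $t$ that are within $\rho$ of a given corner but differ from it. Step 3 and Lemma 5 give $N/(2\beta)\le C_0\log(2+N)$. So $N=O(\beta\log\beta)$, even after adding the warm start.

The posterior precision of $D$ has the variational form
$$I_t=\min\Big\{\|\psi\|_{\mathcal H}^2+\sigma^{-2}\sum_{i\le t}\psi(x_i)^2:\ \psi(e_1)-\psi(e_0)=1\Big\}.$$
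Put $H_t=N_0N_1/(N_0+N_1)$, with $0/0=0$. The corner terms alone show that $\sigma^2I_t\ge H_t$.

For an upper bound, let $\psi_0,\psi_1$ be rescaled smooth bumps of radius $\rho$, valued in $[0,1]$ and equal to $1$ at $e_0,e_1$ respectively. Sobolev scaling gives $\|\psi_j\|_{\mathcal H}^2=O(\rho^{-5})=O(\beta)$. Take $\psi=\alpha\psi_1-(1-\alpha)\psi_0$, with $\alpha=N_0/(N_0+N_1)$. The corners contribute $H_t$ to the resulting bound on $\sigma^2I_t$, and everything else contributes $O(\beta\log\beta)$. For large $C_1$,
$$H_t\le\sigma^2I_t\le H_t+n/10.\tag{11}$$

*Step 5 (the comparison stops).* We show by induction that $I_t\le\bar I$ for all $t\le T$. By (11), it suffices to keep $H_t\le4n$. Up to round $\tau$ we have $H_t\le n$.

If $\tau\le T$, then $n/2\le H_\tau\le n$. So $I_\tau\in J$, condition (9) holds, and $\sigma^2I_\tau\le\frac65H_\tau$.

Suppose that the corner $x_\tau$ has been evaluated exactly $4n$ times after some round $t>\tau$. Then
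$$\frac1{H_t}\le\frac1{H_\tau}-\frac3{4n}\le\frac5{8H_\tau},$$
so $\frac43I_\tau\le I_t\le\bar I$ by (11). By (9), the posterior mean at $x_\tau$ exceeds that at the other corner by at least $\sqrt n/\bar I=\sigma^2/(5\sqrt n)$.

Since $s_t^2(x_\tau)\le\sigma^2/(4n)$, its advantage in the width term of (3) is at most $\sqrt\beta\sigma/(8n)$. This is smaller once $n\ge\beta/\sigma^2$, which holds for large $C_1$. So $x_\tau$ is not selected in round $t+1$. Its count never exceeds $4n$, and neither does $H_t$.

*Step 6 (from the tie to regret).* Let $G_t$ be the event that $I_t\le\bar I$, that $v:=\sqrt{I_t}|\bar D_t|\le\zeta$, and that (10) holds. It depends only on the history through round $t$. We have shown that $\mathbb Q(G_t)\ge c_0/2$ whenever $y_1\ge C_4\zeta$.

Return to $\mathbb P$, and write $\mathbb E_t$ for posterior expectation. On $G_t$ the mean $\mu_t$ is minimized at one of the two corners, and both corners are in the pool. With $\varphi$ the standard normal density, the conditional expected regret of round $t+1$ is at least
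$$\min_j\mu_t(e_j)-\mathbb E_t\min_jf(e_j)=I_t^{-1/2}\int_0^\infty u\,\varphi(u+v)\,du\ge\frac{c\,\varphi(v)}{\sqrt{I_t}(1+v)^2}\ge\frac{c\,p_t(0)}{\bar I(1+\zeta)^2}.$$
The first inequality restricts the integral to $u\le1/(1+v)$. The second uses $p_t(0)=\sqrt{I_t}\varphi(v)$.

By Step 1, $\mathbb E[p_t(0)\mathbf 1_{G_t}\mid y_1]=p_1(0)\mathbb Q(G_t)$. Finally, $\mathbb P(y_1\ge C_4\zeta)\ge c(\log n)^{-C}$. Each round after the warm start therefore has expected regret at least $c/(n(\log n)^C)$, after adjusting constants. Substituting $n$ proves the claim. □

*Proof of Theorem 4, part 2.* Rule (3) minimizes $\mu_{t-1}-b_t$, where
$$b_t=\sqrt{\beta_t}\Big(\sqrt{s_{t-1}^2+\sigma^2}-\sigma\Big).$$
With $\alpha_t=\sqrt{\beta_t}/(2\sqrt{1+\sigma^2})$, we have $\alpha_ts_{t-1}^2\le b_t\le\sqrt{\beta_t}s_{t-1}^2/(2\sigma)$. Put $Y_t=\mu_{t-1}-f-\alpha_ts_{t-1}^2$. The selection rule gives
$$f(x_t)-\min_{\mathcal C_t}f\le\big(f(x_t)-\mu_{t-1}(x_t)\big)+b_t(x_t)+\sup_{\mathcal X}Y_t.$$
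The first term has mean zero. The second sums to $\tilde O(T^{d/(d+5)})$ by the deterministic bound of Lemma 5.

For each fixed $x$, conditional normality gives $\mathbb E\exp(2\alpha_tY_t(x))=1$. For large $t$, take a grid of mesh $\alpha_t^{-2}$, which has $O(\alpha_t^{2d})$ points. By Jensen's inequality, the maximum of $Y_t$ on the grid has mean at most $O(\log\alpha_t/\alpha_t)$. Moving off the grid adds at most $(2\mathbb E\operatorname{Lip}(f)+2L\alpha_t)\alpha_t^{-2}$ in expectation. Since $\alpha_t=\Theta(\sqrt{\log t})$, summing over $t$ proves the claim. □
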